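# Doubly Exponential Complexity of a Globally Linear and Quadratic One-step Smoothing Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step smoothing Newton method of Zhang and Zhang for the linear complementarity problem (LCP) squares its smoothing parameter, once that is small, at every full step. We determine the worst-case cost of this rule in exact arithmetic. Fix a tolerance, let R be the initial residual, and let β be the Armijo constant. On P-matrix LCPs with a suitable fixed bound on the condition number and of dimension at most R, the worst-case number of iterations is exp(Θ(R^p)), where p = ln 2/ln(1/(1−β)). The lower bound is attained by sparse problems of dimension n that need exp(c2ⁿ) iterations. For rational line search parameters their data have O(n²) bits. A variant gives uniformly strongly monotone problems that need c2ⁿ iterations. We also give a 3×3 P₀-LCP with a unique, strictly complementary solution on which the method does not converge, contrary to its published convergence theorem.

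**Key words:** linear complementarity problem, smoothing Newton method, global linear convergence, worst-case complexity

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for $(x,y)$ with

$$x\ge0,\qquad y=Mx+q\ge0,\qquad x^Ty=0. \tag{1.1}$$

It is a P-LCP if all principal minors of $M$ are positive, and a P₀-LCP if they are nonnegative. A smoothing Newton method replaces (1.1) by smooth equations with a parameter $\mu>0$, and drives $\mu$ to zero while taking Newton steps.

Burke and Xu [3] proved global linear convergence for a method that stays in a neighborhood of the smoothing path. They later bounded the complexity of such a method for P-LCPs by a problem-dependent factor times the logarithm of the required accuracy [4]. Qi, Sun and Zhou [14] used a line search on the residual in place of a neighborhood, and tied $\mu$ to the squared residual. Building on [14] and on Chen and Xiu [5], Zhang and Zhang [16] let each Newton step aim at $\min\{\sigma\mu,\mu^2\}$, whatever the residual is. Under a nonsingularity assumption, their Theorem 4.1 asserts local quadratic convergence and a global estimate $\mu_{k+1}\le C\mu_k$ with $C<1$. In their experiments no run takes more than eight iterations.

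The constant $C$ in [16] is defined through the shortest step of the run itself. We therefore ask: *how slow can this globally linear method be on a well-conditioned problem?*

Recent complexity results concern other algorithms. They include a polynomial path-following smoothing Newton method for symmetric cone programming [7] and improved interior-point bounds for sufficient LCPs [11]. Lower bounds that are singly exponential in the dimension are known for pivoting methods [9, 13] and for log-barrier interior-point methods [1]. Closest to our work are two results on the unsmoothed Newton-min method. Ben Gharbia and Gilbert [2] showed that it can cycle on P-LCPs, and Dussault, Frappier and Gilbert [8] showed that one of its line search versions can need $n$ iterations.

Let $R$ be the initial residual, $\beta$ the Armijo constant, and

$$\rho:=1-\beta,\qquad p:=\frac{\ln2}{\ln(1/\rho)}.$$

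For every choice of the algorithm's parameters, and in exact arithmetic, we prove the following.

(i) On a P-LCP with condition number $\kappa$, defined in (2.7), the residual reaches $\varepsilon$ within $Cn\kappa^4R\exp(C(R/\varepsilon)^p)$ iterations.

(ii) For each fixed $\varepsilon$ there are sparse P-LCPs with bounded $\kappa$ and $R^p=\Theta(2^n)$ that need $\exp(c2^n)$ iterations. Thus the exponent $p$ is exact.

(iii) There are uniformly strongly monotone, nonsymmetric LCPs with bounded $\kappa$ that need $c2^n$ iterations.

(iv) On P₀-LCPs the method can fail to converge even if the solution is unique and the Jacobian there is nonsingular. In particular, Lemma 3.2 and Theorem 3.3 of [16] are false as stated.

We know of no earlier doubly exponential lower bound for a smoothing Newton method. The cause is the squaring rule: with the rule of [14], the bound in (i) becomes linear in $R$. Our construction contains the cyclic matrices of Morris [12] and the three-cycle of [2]. The new part is to make the algorithm's own line search follow that cycle with doubly exponentially short steps, although no such small number occurs in the data.

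Section 2 recalls the algorithm. Section 3 proves (iv) and (i). Section 4 constructs the hard problems, and Section 5 proves (ii) and (iii). Section 6 concludes.

We write $\|\cdot\|$ for the 2-norm, $\mathbf 1$ for the vector of ones, and $s_+$ for the componentwise positive part. A vector is $O(\nu)$ if its maximum norm is. The symbol $\Theta(\nu)$ denotes a positive quantity between two positive constant multiples of $\nu$. The positive constants $c,C$ may change from line to line and never depend on $n$.

## 2. The One-step Smoothing Newton Method

The method of [16] uses the Chen–Harker–Kanzow–Smale function. Its iterates satisfy $y=Mx+q$, so we eliminate $y$ and write $z=(x,\mu)$. Put

$$s(x):=x-(Mx+q),\qquad h_i:=\sqrt{s_i(x)^2+4\mu^2},$$
$$\Phi_i(z):=2x_i-s_i(x)-h_i,\qquad H(z):=(\Phi(z),\mu).$$

The natural residual $F(x):=\min\{x,Mx+q\}=x-s(x)_+$ satisfies

$$0\le2F_i(x)-\Phi_i(z)\le2\mu,\qquad \big|\,\|H(z)\|-2\|F(x)\|\,\big|\le3\sqrt n\,\mu. \tag{2.1}$$

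**Algorithm 2.1** (Zhang and Zhang [16]).

**Step 0.** Take $\beta,\delta,\sigma\in(0,1)$, $\mu_0>0$ and $x^0\in\mathbb R^n$, and put $k:=0$.

**Step 1.** With $\sigma_k:=\min\{\sigma,\mu_k\}$, solve $H(z^k)+H'(z^k)\Delta z^k=(0,\sigma_k\mu_k)$.

**Step 2.** Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\|H(z^k+\lambda\Delta z^k)\|\le[1-\beta(1-\sigma_k)\lambda]\,\|H(z^k)\|. \tag{2.2}$$

**Step 3.** Put $z^{k+1}:=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.

For a P₀-matrix the algorithm is well defined [16, Theorem 2.2], and

$$\mu_{k+1}=[1-(1-\sigma_k)\lambda_k]\mu_k>0. \tag{2.3}$$

Let $R:=\|H(z^0)\|$, and let $N(\varepsilon)$ be the number of indices $k$ with $\|H(z^k)\|>\varepsilon$.

At an iterate $z=(x,\mu)$, call $(\hat x,\hat\mu):=z+\Delta z$ the *Newton point*, and set

$$d_i:=\tfrac12\big(1+s_i(x)/h_i\big)\in(0,1),\qquad e_i:=2\mu/h_i\in(0,1],\qquad D:=\operatorname{diag}(d_i).$$

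We say that $\xi\in\mathbb R^n$ *fits $x$ at $i$* if either $s_i(x)>0$ and $\xi_i=s_i(\xi)$, or $s_i(x)<0$ and $\xi_i=0$.

LEMMA 2.2. *The Newton point satisfies*

$$\hat x=Ds(\hat x)+\hat\mu e, \tag{2.4}$$

*and hence, for every $\xi\in\mathbb R^n$,*

$$\hat x-\xi=(I-D+DM)^{-1}\big(Ds(\xi)-\xi+\hat\mu e\big). \tag{2.5}$$

*If $s_i(x)\neq0$, then $\min\{d_i,1-d_i\}\le\mu^2/s_i(x)^2$. If $\xi$ fits $x$ at $i$, then*

$$|d_is_i(\xi)-\xi_i|\le\mu^2|s_i(\xi)|/s_i(x)^2. \tag{2.6}$$

*Proof.* Since $\Phi_i$ is positively homogeneous in $(x_i,s_i,\mu)$, its Newton equation is

$$2\hat x_i-s_i(\hat x)-\big(s_i(x)s_i(\hat x)+4\mu\hat\mu\big)/h_i=0.$$

This is (2.4), and (2.5) follows because $s$ is affine. Finally,

$$\min\{d_i,1-d_i\}=\frac{2\mu^2}{h_i(h_i+|s_i(x)|)}\le\frac{\mu^2}{s_i(x)^2},$$

which gives (2.6). □

For any diagonal $D$ with entries in $[0,1]$, the determinant of $I-D+DM$ is a convex combination of $1$ and the principal minors of $M$. For a P-matrix we may therefore define

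$$\kappa(M):=\max\Big\{\|I-M\|,\ \max_{D}\|(I-D+DM)^{-1}\|\Big\}\ge1, \tag{2.7}$$

where $D$ ranges over these diagonal matrices. The inner maximum is the error bound constant of Chen and Xiang [6].

## 3. Global Convergence

We first show that a nonempty bounded solution set does not ensure convergence. As in the interior-point example of Wächter and Biegler [15], the iterates are confined to a region without solutions.

We shall use the following *scaling*. Run the algorithm on $(M,tq)$ with $t>0$, and divide every iterate by $t$. By homogeneity, the result is a run on $(M,q)$ with smoothing parameters $\nu_k:=\mu_k/t$, the same step lengths, and $\sigma_k=\min\{\sigma,t\nu_k\}$.

THEOREM 3.1. *Let $t\ge100\mu_0$ and*

$$M=\begin{pmatrix}1&0&0\\-1&1&0\\-5&15&0\end{pmatrix},\qquad q=\begin{pmatrix}-2\\1\\0\end{pmatrix}.$$

*The P₀-LCP $(M,tq)$ has a unique solution. It is strictly complementary, and $H'$ is nonsingular there. Started at $x^0=0$, Algorithm 2.1 satisfies $\|H(z^k)\|\ge3t$ for all $k$, and $\lim\mu_k>0$.*

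*Proof.* We use scaled variables, so $\nu_k\le0.01$. Forward substitution gives the unique solution $x^*=(2,1,0)$, $y^*=(0,0,5)$. There $D=\operatorname{diag}(1,1,0)$, and $I-D+DM$ is triangular with unit diagonal. By (2.1), $\|H(z^0)\|<4.1$.

We show by induction that $x_1^k\le1/2$ and $x_2^k\le0.02$. Here $s_1(x)=2$ and $s_2(x)=x_1-1$. If the bounds hold at $k$, Lemma 2.2 gives

$$\hat x_1\le2.01,\qquad d_2\le4\cdot10^{-4},\qquad \hat x_2\le1.01d_2+0.01<0.02.$$

Thus $x_2^{k+1}\le0.02$. Since $\Phi_3\le2(Mx+q)_3$ and the residual decreases,

$$10x_1^{k+1}-30x_2^{k+1}\le\|H(z^{k+1})\|<4.1.$$

Hence $x_1^{k+1}<1/2$, which completes the induction.

It follows that $\Phi_1(z^k)\le2(x_1^k-2)\le-3$ for all $k$. Then (2.2) forces $\sum\lambda_k<\infty$, and (2.3) gives $\lim\mu_k>0$. □

The proof of [16, Lemma 3.2] uses coercivity of $H$. In this example $H$ stays bounded along $x=(0,0,x_3)$ as $x_3\to+\infty$. For P-matrices convergence does hold, with the following bound.

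THEOREM 3.2. *There is a constant $C$, depending only on $\beta,\delta,\sigma,\mu_0$, such that for every P-LCP, every starting point and every $\varepsilon>0$,*

$$N(\varepsilon)\le Cn\,\kappa(M)^4R\exp\big(C(R/\varepsilon)^p\big).$$

*Proof.* Write $\kappa=\kappa(M)$ and $R_k=\|H(z^k)\|$. The Newton equation gives $(I-D+DM)\Delta x=-\Phi/2+e\,\Delta\mu$. Therefore $\|\Delta x\|\le\kappa\sqrt{n+1/4}\,R_k$.

For vectors $a\ne0$ and $b$ we have

$$0\le\|a+b\|-\|a\|-a^Tb/\|a\|\le\|b\|^2/(2\|a\|).$$

Apply this to each $h_i=\|(s_i,2\mu_k)\|\ge2\mu_k$ and sum over $i$. The linearization error of $H$ at step length $\lambda$ is then at most

$$\frac{\lambda^2\big(\|(I-M)\Delta x\|^2+4n\mu_k^2\big)}{4\mu_k}\le\frac{2n\kappa^4\lambda^2R_k^2}{\mu_k}.$$

The linear part has norm at most $[1-(1-\sigma_k)\lambda]R_k$. Hence (2.2) holds whenever $\lambda\le\rho(1-\sigma)\mu_k/(2n\kappa^4R_k)$. This number is less than one, so $\lambda_k$ is at least $\delta$ times it. Consequently

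$$R_k-R_{k+1}\ge\frac{c\,\mu_k}{n\kappa^4}. \tag{3.1}$$

It remains to bound $\mu_k$ from below. Put $V_k:=L_kR_k^p$, where

$$L_k:=\ln\frac{\mu_0}{\mu_k}+\max\Big\{\ln\frac1\sigma,\ \ln\frac1{\mu_0},\ \frac1{p\beta(1-\sigma)(1-\delta)}\Big\}.$$

If $\lambda_k\le\delta$, then

$$L_{k+1}-L_k\le-\ln(1-\lambda_k)\le\frac{\lambda_k}{1-\delta}\le p\beta(1-\sigma)\lambda_kL_k,$$

and (2.2) gives $V_{k+1}\le V_k$. If $\lambda_k=1$, then $L_{k+1}=L_k+\ln(1/\sigma_k)\le2L_k$. Since $\rho^p=1/2$,

$$V_{k+1}\le2(\rho+\beta\sigma_k)^pV_k\le\exp(p\beta\sigma_k/\rho)V_k.$$

Each full step multiplies $\mu$ by at most $\sigma$, so the sum of $\sigma_k$ over all full steps is at most $\mu_0/(1-\sigma)$. Thus $V_k\le CR^p$ for every $k$. While $R_k>\varepsilon$ we therefore have $\mu_k\ge\mu_0\exp(-C(R/\varepsilon)^p)$, and summing (3.1) proves the theorem. □

REMARK 3.3. Replace the target $\sigma_k\mu_k$ by the Qi–Sun–Zhou target $\hat\mu_k=\theta\mu_0\min\{1,R_k^2\}$, where $0<\theta<1$ and $\theta\mu_0\le\sigma$. Replace $\sigma_k$ by $\sigma$ in (2.2). Then $\hat\mu_k\le\sigma R_k$, and induction gives $\hat\mu_k\le\mu_k$. The proof of (3.1) is unchanged and yields $N(\varepsilon)\le Cn\kappa^4R\max\{1,\varepsilon^{-2}\}$.

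## 4. A Family of Well-conditioned Problems

Fix $\beta,\delta,\sigma,\mu_0$. Let $\Pi(u_1,u_2,u_3):=(u_3,u_1,u_2)$ and $\hat v:=(-1,\alpha-1,-1)$. We treat two cases together.

*Case (a).* Take $\alpha=3$, $\gamma=1$ and $v=(1/2,-3/2,-1/2)$.

*Case (b).* Take $\alpha=3/2$, let $\gamma$ be a large power of $1/\delta$, and put $v=(\gamma\Pi-I)^{-1}\hat v$.

Set $\chi:=v_1-v_2$, $m:=\delta/(1+\alpha)$ and $m':=m/(1-\delta)$. In both cases

$$v+\hat v=\gamma\Pi v,\qquad v_1>0>\max\{v_2,v_3\},\qquad 3m<\alpha-\chi,\qquad 2m\alpha<1+(\alpha-1)^2. \tag{4.1}$$

In case (b) this follows from $m<2/5$ and from $\gamma v\to(1/2,-1,-1)$ as $\gamma\to\infty$.

For $A>0$ put $r:=(A^2+3m'^2)^{1/2}$ and $E_0:=(1-\delta)^2r^2$. As $A\to0$, the number $\rho E_0$ tends to $3\rho m^2<m(\alpha-\chi)$. We can therefore choose $A$, and then a small $\eta>0$, such that

$$m(\alpha-\chi)<\rho E_0,\qquad \rho(E_0+2\eta^2)<m(\alpha-\delta\chi),\qquad E_0+2\eta^2<(1-\beta\delta)^2r^2. \tag{4.2}$$

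Choose $B>r$, and then $a\ge r/\rho$ large enough for Lemma 4.1 below. We take $A,\eta,B,a$ rational.

Let $K\ge2$, $n=K+7$ and $\Lambda\in[1,1/\delta]$. The variables are

$$x=(f_1,\dots,f_K,\ w,\ b,\ g_1,\ g_2,\ u),\qquad u\in\mathbb R^3,$$

and we index components by these names. With $a_j:=a\rho^{j-K}$ and $\zeta:=(f_K-w)/a$, define $(M,q)$ through the affine map $s(x)=(I-M)x-q$:

$$\begin{aligned}
s_{f_1}&=a_1,\qquad s_{f_j}=a_j+(1-\beta/2)(f_{j-1}-a_{j-1})\quad(2\le j\le K),\\
s_w&=w+A(2f_K-w-a)/a,\\
s_b&=B(2w/a-1-\delta)/(1-\delta),\\
s_{g_1}&=\eta(\zeta-1),\qquad s_{g_2}=g_1,\\
s_u&=-\alpha\Pi u+[(1+m')\zeta-1]\mathbf 1+(\Lambda/a)(g_1-2g_2)(I+\alpha\Pi)v.
\end{aligned} \tag{4.3}$$

The chain $f$ produces $K$ full steps, which make $\mu$ doubly exponentially small. The variable $b$ then forces one step of length $\delta$, which lands almost on the kink $s_u=0$. The pair $g$ makes this step miss the kink by an amount of order $\sqrt\mu$. After that, $u$ circles the kink in short steps. The residual of $w$ gives the line search just enough slack to accept these steps and no longer ones.

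LEMMA 4.1. *The matrix $M$ is a P-matrix. The 2-norms and maximum norms of $M$ and $(I-D+DM)^{-1}$ are bounded uniformly in $K$, $\Lambda$ and diagonal $0\le D\le I$. In case (b), if $a$ is large enough, then $x^TMx\ge c\|x\|^2$ for all $x$, uniformly in $K$ and $\Lambda$.*

*Proof.* Let $S$ be the lower shift matrix of order $K$. The matrix $M$ is block lower triangular with diagonal blocks

$$I-(1-\beta/2)S,\qquad A/a,\qquad 1,\qquad \begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad I+\alpha\Pi.$$

All are P-matrices; the principal minors of the last are $1$ and $1+\alpha^3$. Outside these blocks there is a bounded number of nonzero entries, each of modulus at most $C/a$ with $C$ independent of $a$.

The leading block of $I-D+DM$ has an inverse of norm at most $2/\beta$ in both norms. Its trailing $7\times7$ block ranges over a fixed compact set of nonsingular matrices. This proves the norm bounds.

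In case (b), the symmetric part of $I+\alpha\Pi$ has least eigenvalue $1/4$. Writing $x'$ for $x$ with $w$ removed, we obtain

$$x^TMx\ge\frac\beta4\|x'\|^2+\frac Aaw^2-\frac Ca\big(\|x'\|^2+|w|\,\|x'\|\big)
\ge\Big(\frac\beta4-\frac Ca-\frac{C^2}{2Aa}\Big)\|x'\|^2+\frac A{2a}w^2.$$

The last assertion follows. □

## 5. Doubly Exponential and Exponential Lower Bounds

We run Algorithm 2.1 on $(M,tq)$, where $t$ is a large integer, from a prescribed point of $[-1,1]^n$. Until Theorem 5.4 all iterates are scaled as in Section 3. Thus $\nu_k=\mu_k/t$ replaces $\mu_k$ in (2.1) and Lemma 2.2, and $\|x^0\|_\infty\le\nu_0/\mu_0$. All constants are uniform in $K$, $\Lambda$ and $x^0$.

For $0\le k\le K$, let $\xi^k$ have $f_j=a_j$ for $j\le k$ and all other components zero.

LEMMA 5.1. *If $t$ is large enough, independently of $K$ and $\Lambda$, then $\lambda_0=\dots=\lambda_{K-1}=1$, and $x^k=\xi^k+O(\nu_k)$ for $0\le k\le K$.*

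*Proof.* Let $k<K$. At $\xi^k$ we have $s_{f_j}=a_j$ for $j\le k+1$ and $s_{f_j}=-\beta a_j/(2\rho)$ for $j>k+1$. The other components are

$$s_w=-A,\qquad s_b=-B\frac{1+\delta}{1-\delta},\qquad s_{g_1}=-\eta,\qquad s_{g_2}=0,\qquad s_u=-\mathbf 1.$$

At $\xi^K$ we have $s_{f_j}=a_j$ for all $j$, the same $s_b$, and $s_w=A$, $s_{g_1}=s_{g_2}=0$, $s_u=m'\mathbf 1$. Hence for $k<K$ the only nonzero component of $F(\xi^k)$ is $-a_{k+1}$, while $\|F(\xi^K)\|=r$. In particular $\|F(\xi^{k+1})\|\le\rho a_{k+1}$.

Take $t$ so large that $\nu_k/\sigma_k\le\max\{1,\mu_0/\sigma\}/t\le1$. Suppose that the first $k$ steps are full and $\|x^k-\xi^k\|_\infty\le C_0\nu_k$. If $C_0\nu_0$ is small, then for $i\ne g_2$ the number $s_i(x^k)$ has the sign of $s_i(\xi^k)$ and at least half its modulus. So $\xi^{k+1}$ fits $x^k$ at these indices, and the ratios $|s_i(\xi^{k+1})|/s_i(x^k)^2$ are bounded. At the index $g_2$, both $\xi^{k+1}$ and $s(\xi^{k+1})$ vanish. Lemmas 2.2 and 4.1 give

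$$\|\hat x-\xi^{k+1}\|_\infty\le C(\nu_k^2+\sigma_k\nu_k)\le2C\sigma_k\nu_k,$$

with $C$ independent of $C_0$ and $t$. We set $C_0:=\max\{2C,1/\mu_0\}$.

It remains to show that the full step is accepted. By (2.1),

$$\|H(z^k)\|\ge2a_{k+1}-C\nu_k,\qquad \|H(z^k+\Delta z^k)\|\le2\rho a_{k+1}+C\sqrt n\,\sigma_k\nu_k.$$

The factor in (2.2) is $\rho+\beta\sigma_k$. It therefore suffices that $C(\nu_k/\sigma_k+\sqrt n\,\nu_k)\le2\beta a_{k+1}$. This holds for large $t$, because $\nu_k/\sigma_k=O(1/t)$, $a_{k+1}\ge a$, and

$$\frac{\sqrt n\,\nu_k}{a_{k+1}}\le\frac{\mu_0}{ta}\sqrt{K+7}\,\max\{\sigma,\rho\}^{K-1}=O(1/t).\qquad\square$$

Given the tolerance $\varepsilon$, fix such a $t$ with $tm>\varepsilon$. Constants may now depend on $t$. Put $\nu:=\nu_K$. After a bounded number of full steps we have $\mu_k\le\sigma$, and every further full step squares $\mu_k$. Hence, for large $K$,

$$\nu=t\nu_{K-1}^2,\qquad \sigma_K=t\nu,\qquad \sqrt\nu=\Theta(\mu_{K-1}),\qquad \mu_{K-1}\le\exp(-c2^K). \tag{5.1}$$

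In particular $n\nu\to0$ as $K\to\infty$.

LEMMA 5.2. *For large $K$ we have $\lambda_K=\delta$. There are numbers $G\in[c,\eta]$ and $\Omega=\Theta(\sqrt\nu)$, both independent of $\Lambda$, such that*

$$\|x^{K+1}-\bar x\|=O(\sqrt\nu),\qquad s_u(x^{K+1})=\delta\Lambda\Omega v+O(\nu), \tag{5.2}$$

*where $\bar x:=(a_1,\dots,a_K,\ \delta a,\ 0,\ -G,\ -G/2,\ -m\mathbf 1)$.*

*Proof.* At iteration $K-1$ we have $s_{g_1}=-\eta+o(1)$, so $d_{g_1}=O(\nu)$ and $e_{g_1}=\Theta(\sqrt\nu)$ there. Also $s_{g_1}(x^K)=O(\nu)$ by Lemma 5.1. Equation (2.4) for that iteration gives

$$s_{g_2}(x^K)=g_1^K=O(\nu^2)+\Theta(\sqrt\nu)\,\nu=\Theta(\nu^{3/2}).$$

Let $d'$ and $d''$ be the values of $d_{g_1}$ and $d_{g_2}$ at iteration $K$. The estimates for $s_{g_1}(x^K)$ and $s_{g_2}(x^K)$ imply $d'=\Theta(1)$ and $2d''-1=\Theta(\sqrt\nu)$. Define

$$G:=\delta\eta d',\qquad \Omega:=\eta d'(2d''-1)/a.$$

The first $K$ steps are full, and the rows of (2.4) outside the $u$-block involve neither $u$ nor $\Lambda$. So $G$ and $\Omega$ do not depend on $\Lambda$.

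Consider

$$\xi:=\Big(a_1,\dots,a_K,\ a,\ 0,\ -\eta d',\ -\eta d'd'',\ -\frac{\mathbf 1}{1+\alpha}+\Lambda\Omega v\Big).$$

By (4.3), $s(\xi)$ equals $\xi$ on the blocks $f,w,u$. Hence $\xi$ fits $x^K$ at all indices other than $g_1,g_2$. At those two indices $Ds(\xi)-\xi$ vanishes. Lemma 2.2 now gives $\hat x=\xi+O(\nu^2)$.

We have $\|H(z^K)\|=2r+o(1)$, whereas $F_b(\xi)=-B$ and $B>r$. The full step is therefore rejected.

The step of length $\delta$ leads to $(1-\delta)\xi^K+\delta\xi+O(\nu)$. This point satisfies (5.2), because $(1-\delta)m'=\delta/(1+\alpha)$. Direct substitution gives

$$\begin{aligned}
s(\bar x)&=(a_1,\dots,a_K,\ \delta a+(1-\delta)A,\ -B,\ -\delta\eta,\ -G,\ 0,0,0),\\
F(\bar x)&=(0,\dots,0,\ -(1-\delta)A,\ 0,\ -G,\ -G/2,\ -m\mathbf 1).
\end{aligned} \tag{5.3}$$

Thus

$$E:=\|F(\bar x)\|^2=E_0+\tfrac54G^2\in[E_0,E_0+2\eta^2]. \tag{5.4}$$

By the last inequality in (4.2), the step of length $\delta$ is accepted for large $K$. □

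We now choose $\Lambda$. Let $\tau$ be the reciprocal of a large integer. Let $\ell_0$ be the power of $\delta$ in $[\delta\Omega,\Omega)$, and let $\Lambda$ be $\ell_0/(\delta\Omega)$ rounded down to a multiple of $\tau$. Then

$$\Lambda\in[1,1/\delta],\qquad |\delta\Lambda\Omega-\ell_0|\le\tau\ell_0,\qquad \ell_0=\Theta(\sqrt\nu). \tag{5.5}$$

Put $\ell_j:=\gamma^j\ell_0$. Each $\ell_j$ is an integer power of $\delta$.

LEMMA 5.3. *Fix $\tau$ sufficiently small, and let $K$ be sufficiently large. If $\ell_0+\dots+\ell_j\le\tau$, then $\lambda_{K+1+j}=\ell_j$ and $\|H(z^{K+1+j})\|\ge m$.*

*Proof.* The constants in this proof are independent of $\tau$ and $j$. Take $K$ so large that $\ell_0\le\tau$ and $\sqrt n\,\nu\le\tau\ell_0$. Write $x^{(j)}:=x^{K+1+j}$, and let $\hat x^{(j)}$ be the $x$-part of its Newton point.

Call $x^{(j)}$ *regular* if each component of $s(x^{(j)})$ has the same sign as its reference value and at least half its modulus. The reference values are $\ell_j\Pi^jv$ on the $u$-block and $s(\bar x)$ elsewhere. Define

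$$X^j:=(a_1,\dots,a_K,\ a,\ 0,\ 0,\ 0,\ \Pi^j(-1,0,0)),$$

so that

$$s(X^j)=(a_1,\dots,a_K,\ a,\ B,\ -\eta,\ 0,\ \Pi^j\hat v). \tag{5.6}$$

If $x^{(j)}$ is regular, then $X^j$ fits it at every index. The smoothing parameter is at most $\nu$, and $\nu^2/\ell_j^2=O(\nu)$. So Lemma 2.2 gives

$$\hat x^{(j)}=X^j+O(\nu). \tag{5.7}$$

We argue by induction. Suppose that $x^{(i)}$ is regular and has step length $\ell_i$ for every $i<j$.

*Regularity of $x^{(j)}$.* This point is a convex combination of $x^{(0)}$ and the points $\hat x^{(i)}$, $i<j$, in which the latter have total weight at most $\tau$. By (5.2) and (5.7),

$$\|x^{(j)}-\bar x\|=O(\tau). \tag{5.8}$$

For $i<j$, (5.6) and (5.7) give

$$s_u(x^{(i+1)})=(1-\ell_i)s_u(x^{(i)})+\ell_i\big(\Pi^i\hat v+O(\nu)\big)=s_u(x^{(i)})+\ell_i\Pi^i\hat v+O(\ell_i^2).$$

By (4.1), $\ell_i\Pi^iv+\ell_i\Pi^i\hat v=\ell_{i+1}\Pi^{i+1}v$. The initial error is $O(\tau\ell_0)$ by (5.2) and (5.5), and $\sum_{i<j}\ell_i^2\le\tau\ell_j$. Therefore

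$$s_u(x^{(j)})=\ell_j\big(\Pi^jv+O(\tau)\big). \tag{5.9}$$

For small $\tau$, (5.8) and (5.9) show that $x^{(j)}$ is regular. Moreover, (2.1), (5.3) and (5.8) give $\|H(z^{K+1+j})\|\ge m$.

*The line search at $x^{(j)}$.* Write $x=x^{(j)}$, $\hat x=\hat x^{(j)}$, $\ell=\ell_j$ and $k=K+1+j$. For $\ell\le\lambda\le1$ put $x(\lambda):=(1-\lambda)x+\lambda\hat x$. Let $D_0$ be the diagonal matrix with entry $1$ where $s_i(x)>0$ and $0$ elsewhere, and let

$$\omega:=s(x(\lambda))_+-D_0s(x(\lambda)).$$

Thus $\omega_i=|s_i(x(\lambda))|$ if $s_i$ has changed sign, and $\omega_i=0$ otherwise. We have the identity

$$F(x(\lambda))=(1-\lambda)F(x)-\omega+\lambda\big(\hat x-D_0s(\hat x)\big). \tag{5.10}$$

By (5.7), the last term has 2-norm $O(\lambda\sqrt n\,\nu)=O(\tau\lambda)$.

Comparing (5.3) with (5.6), we see that $\omega$ vanishes on $f,w,g_1$, that $\omega_{g_2}=O(\lambda\nu)$, and that $\omega_b=O(\lambda)$. Moreover $\omega_b=0$ when $\lambda\le\tau$. On the $u$-block,

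$$s_u(x(\lambda))=\Pi^j(\ell v+\lambda\hat v)+O(\tau\lambda).$$

The vector $v$ has signs $(+,-,-)$, while $\ell v+\lambda\hat v=\ell\gamma\Pi v+(\lambda-\ell)\hat v$ has signs $(-,+,-)$. Hence

$$\omega_u=\Pi^j\big(\lambda-\ell v_1,\ (\alpha-1)\lambda+\ell v_2,\ 0\big)+O(\tau\lambda).$$

Let $Q(\lambda):=\|F(x(\lambda))\|^2-(1-\beta\lambda)^2\|F(x)\|^2$. Square (5.10), and use (5.3), (5.8) and $\ell\le\tau$. This gives

$$\begin{aligned}
Q(\lambda)&=\big[(1-\lambda)^2-(1-\beta\lambda)^2\big]E+2(1-\lambda)m(\alpha\lambda-\chi\ell)\\
&\qquad+\big[1+(\alpha-1)^2\big]\lambda^2+\omega_b^2+O(\tau\lambda)\\
&=2\lambda\big[m(\alpha-\chi\ell/\lambda)-\rho E\big]+\Gamma\lambda^2+\omega_b^2+O(\tau\lambda),
\end{aligned} \tag{5.11}$$

where $\Gamma:=(1-\beta^2)E+1+(\alpha-1)^2-2m\alpha$ is positive by (4.1).

For $\lambda=\ell$, the bracket in the last line is at most $-c$ by (4.2) and (5.4), and the other terms are $O(\tau\lambda)$. For $\lambda\ge\ell/\delta$, the bracket is at least $m(\alpha-\delta\chi)-\rho E\ge c$, and $\Gamma\lambda^2+\omega_b^2\ge0$. So for small $\tau$,

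$$Q(\ell)\le-c\ell,\qquad Q(\lambda)\ge c\lambda\quad(\ell/\delta\le\lambda\le1).$$

Finally, by (2.1) and $\sigma_k\le t\nu$,

$$\|H(z^k+\lambda\Delta z^k)\|^2-[1-\beta(1-\sigma_k)\lambda]^2\|H(z^k)\|^2=4Q(\lambda)+O(\sqrt n\,\nu)=4Q(\lambda)+O(\tau\lambda).$$

The test (2.2) therefore accepts $\ell$ and rejects every larger trial step. This completes the induction. □

THEOREM 5.4. *Fix $\beta,\delta,\sigma\in(0,1)$, $\mu_0>0$ and $\varepsilon>0$. There are constants $c,\kappa_0>0$ with the following property. For every sufficiently large $n$ and every prescribed $x^0\in[-1,1]^n$, there are two P-LCPs of dimension $n$, each with $\kappa(M)\le\kappa_0$ and $R^p=\Theta(2^n)$, such that:*

*(a) on the first, $N(\varepsilon)\ge\exp(c2^n)$;*

*(b) on the second, $x^TMx\ge c\|x\|^2$ for all $x$, and $N(\varepsilon)\ge c2^n$.*

*On both, $\sup_k\mu_{k+1}/\mu_k\ge1-\exp(-c2^n)$. The matrices have $O(n)$ nonzero entries, taken from a finite set independent of $n$. If $\beta$ and $\delta$ are rational, the data are rational and have $O(n^2)$ bits in total.*

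*Proof.* Take $(M,tq)$ from (4.3) in cases (a) and (b), with $K=n-7$ and with $t,\tau,\Lambda$ chosen as above. Lemma 4.1 gives the bound on $\kappa(M)$ and, in case (b), strong monotonicity. In the original scale,

$$R=t\big(2a_1+O(\sqrt n)\big)=\Theta(\rho^{-K}),$$

so $R^p=\Theta(2^n)$.

Every iterate covered by Lemma 5.3 has residual at least $tm>\varepsilon$ in the original scale. In case (a) there are $\lfloor\tau/\ell_0\rfloor\ge c/\mu_{K-1}$ such iterates. In case (b) we have $\ell_0+\dots+\ell_j\le\ell_0\gamma^{j+1}/(\gamma-1)$, so there are at least $c\ln(1/\mu_{K-1})$. Both lower bounds now follow from (5.1). By (2.3), $\mu_{K+2}/\mu_{K+1}\ge1-\ell_0$, which gives the assertion on the linear rate.

The number $\Lambda$ is a multiple of the fixed $\tau$ in $[1,1/\delta]$, so the entries of $M$ come from a finite set. For rational $\beta$ and $\delta$, all coefficients in (4.3) are rational, and each $a_j$ has $O(n)$ bits. □

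COROLLARY 5.5. *Fix the parameters of Algorithm 2.1, $\varepsilon>0$ and $\bar\kappa\ge\kappa_0$. Let $N^*(R)$ be the largest value of $N(\varepsilon)$ over all P-LCPs and starting points with $\kappa(M)\le\bar\kappa$, $n\le R$ and $\|H(z^0)\|\le R$. Then*

$$\ln N^*(R)=\Theta(R^p)\qquad(R\to\infty).$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound, apply Theorem 5.4(a) with $n=\lfloor p\log_2R\rfloor-n_0$, where $n_0$ is a sufficiently large constant. □

REMARK 5.6. The experiments in [16] use $\beta=1/4$, $\delta=3/4$, $\sigma=\mu_0=10^{-4}$, $\varepsilon=10^{-8}$ and mostly $x^0=\mathbf 1$. For these values $p\approx2.41$, and the proof above gives

$$N(\varepsilon)\ge c\cdot10^{\,2^{n-6}}$$

in case (a). On the problems of case (b), the projection iteration $x\mapsto(x-\theta(Mx+q))_+$ with a small fixed $\theta>0$ is a contraction uniformly in $n$. It reaches the same tolerance in $O(n)$ steps.

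## 6. Conclusions

On P-LCPs Algorithm 2.1 converges, but its global linear rate is far from uniform. A full step may square $\mu$ while reducing the residual only by the factor $1-\beta$, and the later steps may be as short as a power of $\mu$. These two effects give the sharp order $\exp(\Theta(R^p))$ in Corollary 5.5. Tying $\mu$ to the residual, as in Remark 3.3, removes the outer exponential. On P₀-LCPs with a nonempty bounded solution set the algorithm need not converge at all.

The lower bounds are worst-case results in exact arithmetic. The instances are degenerate and are tuned to the parameters and the starting point, so they are consistent with the good performance reported in [16]. We do not know whether the bound for strongly monotone problems is sharp, or whether it also holds for symmetric positive definite matrices.
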